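# From ROC Optimizers to Precision-Recall Optimizers: A Logarithmic Cost of Imbalance and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with a nearly optimal ROC area ($AUC_{ROC}$) can have a very poor Precision-Recall area ($AUC_{PR}$). In this paper, we determine what an *algorithm* that optimizes one area can achieve for the other. We assume an optimizer that comes close to the best model of a class on every weighted dataset it receives. We may call it repeatedly and combine its answers into an ensemble. The class and the data are arbitrary.

We prove that an $AUC_{ROC}$ optimizer can match the best $AUC_{PR}$ of the class to any tolerance, and that the accuracy it needs does not depend on the imbalance ratio $a$. For a fixed small tolerance and a fixed, sufficiently fine accuracy, $\Theta(\log a)$ black-box calls are necessary and sufficient. Our method places one heavily weighted example in both classes, and heavy weights cannot be avoided. With bounded reweighting, one can guarantee twice the optimal loss $1-AUC_{PR}$, up to any tolerance, and no smaller factor holds at all imbalances. An $AUC_{PR}$ optimizer has no such limit: with bounded reweighting and label swaps, it matches the best value of both areas to any tolerance.

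## 1. Introduction

Mihelich et al. (2024) studied how far $AUC_{PR}$ can vary when $AUC_{ROC}$ is fixed. With 100 negatives per positive, they exhibit two curves with $AUC_{ROC}=0.875$ whose PR areas are $0.038$ and $0.876$. This quantifies the warning of Davis & Goadrich (2006) that optimizing one area need not optimize the other.

Such examples concern a single model. They leave open whether the two *learning problems* differ. If we know how to optimize $AUC_{ROC}$ over a class, do we need a new algorithm to compete with its best $AUC_{PR}$? We answer this question for black-box reductions that output ensembles. Our contributions are the following:

1. We turn any sufficiently accurate $AUC_{ROC}$ optimizer into one scorer that approximately dominates every ROC curve of the class, at the scale $1/a$ on which precision depends. The required accuracy is independent of $a$ (Theorem 3.3).

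2. We determine the cost of imbalance. For a small tolerance $\varepsilon$, an optimizer error $\gamma\le\varepsilon^5$ and large $a$, the optimal number of adaptive rounds is, up to universal constants,
$$\frac{\ln(1/\varepsilon)}{\varepsilon}\cdot\frac{\ln a}{\ln(1/\gamma)}\qquad\text{(Theorem 3.5).}$$

3. We find the limit of bounded reweighting. If the class contains a model with $AUC_{PR}\ge k$, the best guarantee that an $AUC_{ROC}$ optimizer can give at all imbalances is $\max(0,2k-1)$, up to an arbitrarily small tolerance (Theorem 3.8). The obstruction is the maximizing step function of Mihelich et al.

4. We show that a sufficiently accurate $AUC_{PR}$ optimizer achieves the domination in item 1 with bounded reweighting and label swaps alone (Theorem 3.11).

5. For finite VC dimension, we show that the guarantee in item 1 carries over to $AUC_{PR}$ on unseen data, with a number of positive examples polylogarithmic in $a$ (Corollary 4.1).

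## 2. Related Work

The gap between the two areas (Davis & Goadrich, 2006; Mihelich et al., 2024) has motivated dedicated $AUC_{PR}$ optimizers (Qi et al., 2021; Yang & Ying, 2022). McDermott et al. (2024) dispute that imbalance alone is a reason to prefer $AUC_{PR}$. Recent transfer bounds concern one scorer at a time. Ma et al. (2026) bound a difference of PR areas by $2\sqrt{a\Delta}$, where $\Delta$ is the area between the ROC curves. This is informative only when $\Delta$ is of order $1/a$ or smaller. Pu et al. (2026) obtain transfer coefficients from AUC to NDCG that grow polynomially with the list size.

Balcan et al. (2008) reduce ranking to classification. Narasimhan & Agarwal (2013) go in the other direction, with regret measured against the Bayes ranker. Long & Servedio (2007) boost $AUC_{ROC}$ toward 1 under a weak ranking assumption. In our setting the best model of the class may be far from both the perfect ranker and the Bayes ranker.

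The closest techniques are boosting by branching programs (Mansour & McAllester, 2002; Kalai et al., 2008), multicalibrated partitions (Gopalan et al., 2022b) and omniprediction (Gopalan et al., 2022a; Hu et al., 2023). To compete with every threshold of every scorer, these methods need a learner for the thresholded *classifiers*. Our Lemma 3.2 and Step 1 of Demonstration 3.4 adapt their arguments to rare positives. The new ingredients are the extraction of such a learner from an optimizer of either area, the sharp factor of two, and the matching bounds on rounds. For the latter we borrow ideas from cascades (Viola & Jones, 2001), multiplicative weights (Freund & Schapire, 1997) and the noisy answers in the lower bound of Freund (1995).

## 3. Results

We first fix the model and prepare two lemmas, and then prove the four theorems.

### 3.1. Notations

Let $P$ and $Q$ be the distributions of positive and negative examples, and let $a\ge1$ be the imbalance. For a dataset, these are the empirical distributions and $a=N^-/N^+$. We write $P\varphi=\int\varphi\,dP$, and $[z]$ for the point mass at $z$. All sets and functions considered are assumed measurable.

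A *scorer* $s$ maps examples to $[-\infty,\infty]$. Its *threshold sets* are $\{s>t\}$ and $\{s\ge t\}$. Its *tests* are the functions $\varphi=1_{s>t}+\lambda1_{s=t}$ with $\lambda\in[0,1]$. Following Mihelich et al., we express the false positive rate as a function of recall:
$$f_s(x)=\min\{Q\varphi:\ \varphi\text{ a test of }s,\ P\varphi\ge x\}.$$
With $\sigma_s(u,z)=1_{s(u)>s(z)}+\frac12 1_{s(u)=s(z)}$, the two areas are
$$AUC_{ROC}(s)=1-\int_0^1f_s=\iint\sigma_s(u,z)P(du)Q(dz),\qquad AUC_{PR}(s)=\int_0^1\frac{x\,dx}{x+af_s(x)}.$$
We add the pair $(P,Q)$ to the notation when it changes. For a class $\mathcal S$ of scorers, let $\mathrm{OPT}=\sup_{s\in\mathcal S}AUC_{PR}(s)$.

**Optimizers.** A *$\gamma$-accurate ROC optimizer* for $\mathcal S$ receives a pair of distributions $(P',Q')$. It returns a scorer $h$, not necessarily in $\mathcal S$, with
$$AUC_{ROC}(h;P',Q')\ge\sup_{s\in\mathcal S}AUC_{ROC}(s;P',Q')-\gamma .$$
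Its answer may depend on the history of the interaction. A *$\gamma$-accurate PR optimizer* is defined in the same way, using $AUC_{PR}$ with the two classes weighted equally.

**Reductions.** A *reduction* knows $P$, $Q$ and $a$, but accesses $\mathcal S$ only through the optimizer. It submits queries in batches called *rounds*. Its number of calls $T$ is bounded in terms of $a$ and the accuracy parameters alone. It outputs an *ensemble* $F(u)=\Psi(h_1(u),\dots,h_T(u))$ of the answers, with any $\Psi$ of its choice. Some restriction on the output is needed, since the reduction could otherwise return $dP/dQ$ without making a call.

A *reweighting reduction* only submits queries with $P',Q'\le W(P+Q)$, where $W$ depends only on $a$ and the accuracy parameters. This allows class weights, adaptive oversampling and undersampling by bounded factors, and changes of labels.

**Three facts.** Let $\mathrm{adv}=AUC_{ROC}-\frac12$. It changes sign when the classes are swapped. Since $\mathrm{adv}(h)=\int_0^1(x-f_h(x))dx$, and every test is a mixture of two threshold sets,
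$$\text{some threshold set }A\text{ of }h\text{ has }P'(A)-Q'(A)\ge\mathrm{adv}(h;P',Q').\tag{1}$$

For a finite signed measure $\mu$, put $d_s^\mu(z)=\int\sigma_s(u,z)\mu(du)$. If $A$ is a threshold set of $s$ and $z\in A$, then $\sigma_s(\cdot,z)\le1_A$. Together with $\sigma_s(u,z)+\sigma_s(z,u)=1$, this gives
$$\int_Ad_s^\mu\,d\mu=\tfrac12\mu(A)^2.\tag{2}$$

Finally, on a finite dataset, changing the score of one example $u$ changes $AUC_{ROC}(\cdot\,;P',Q')$ by at most $c(u)=P'(u)+Q'(u)$. Suppose the scores on a set $U$ are independent random variables and the other scores are fixed. By McDiarmid's (1989) inequality, a deviation of $t$ from the mean, in a given direction, has probability at most
$$\exp\Big(-2t^2\Big/\sum_{u\in U}c(u)^2\Big)\le\exp\Big(-t^2\big/\max_{u\in U}c(u)\Big).\tag{3}$$

### 3.2. Approximate domination and partitions

We say that $F$ *$\delta$-dominates* $s$ if, for every test $\varphi$ of $s$, some test $\psi$ of $F$ satisfies
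$$P\psi\ge P\varphi-\delta,\qquad Q\psi\le Q\varphi+\delta/a.\tag{4}$$
This gives $f_F(x-\delta)\le f_s(x)+\delta/a$, and hence $AUC_{ROC}(F)\ge AUC_{ROC}(s)-2\delta$.

**Lemma 3.1.** *Let $0<\delta<1$. If (4) can be met for every test $\varphi$ of $s$ with $aQ\varphi\le1/\delta$, then $AUC_{PR}(F)\ge AUC_{PR}(s)-\delta\ln(e/\delta)$.*

*Proof of the Lemma.* For $x\in(\delta,1]$ we claim that
$$\frac{x-\delta}{x-\delta+af_F(x-\delta)}\ge\frac{x}{x+af_s(x)}-\frac\delta x.$$
If $af_s(x)\le1/\delta$, the left denominator is at most $x+af_s(x)$, and the claim follows. Otherwise the right side is at most $\delta-\delta/x\le0$. Now integrate over $(\delta,1]$, noting that recalls below $\delta$ contribute at most $\delta$ to $AUC_{PR}(s)$. ∎

Fix $\Lambda\ge1$. For a cell $c$ of a finite partition, let $p_c=P(c)$, $q_c=Q(c)$ and $r_c=p_c/q_c$, with $0/0=0$. We use the following terms.

- The *scorer of the partition* is the function $F$ equal to $r_c$ on $c$.
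- A cell is *active* if $r_c\le\Lambda$. The union of the active cells is $D$.
- A *tail* is a set $\{F\le t\}$ with $t\le\Lambda$. In particular, $D$ is a tail.
- The *matched negatives* are the measure $\tilde Q$ equal to $r_cQ$ on each active cell and to zero elsewhere. Thus $\tilde Q(c)=P(c)$ for active $c$.
- A set $A$ is a *$\beta$-split* if $|P(A\cap D')-\tilde Q(A\cap D')|\ge\beta$ for some tail $D'$.

Given $\beta\in(0,1)$, put $\kappa=\beta^2/4$ and $t_i=\kappa(1+\kappa)^i$. Let $I$ be the first index with $t_I\ge\Lambda/\kappa$. A *step* cuts every cell along a $\beta$-split. It then merges the cells whose ratios lie in the same bin among $[0,t_0),[t_0,t_1),\dots,[t_I,\infty]$. This leaves at most $H=I+2=O(\beta^{-2}\ln(2\Lambda/\beta))$ cells.

**Lemma 3.2.** *Starting from the trivial partition, at most $L=2\beta^{-2}(1+\ln(1+\Lambda))$ steps are possible.*

*Proof of the Lemma.* The function
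$$\ell_c(r)=p_c\ln(1+\Lambda/r)+\Lambda q_c\ln(1+r/\Lambda)$$
is minimized at $r=r_c$. The potential $\Phi=\sum_c\ell_c(r_c)$ is the unnormalized entropy of the label given the cell, when the classes have measures $P$ and $\Lambda Q$. It is nonnegative, and initially at most $1+\ln(1+\Lambda)$.

Let $\alpha_c=P(A|c)$ and $\alpha_c'=Q(A|c)$, and let $\bar\alpha_c$ be their mean with weights $p_c$ and $\Lambda q_c$. Cutting $c$ along $A$ lowers $\Phi$ by
$$p_c\,\mathrm{kl}(\alpha_c,\bar\alpha_c)+\Lambda q_c\,\mathrm{kl}(\alpha'_c,\bar\alpha_c)\ge0,$$
where kl is the binary relative entropy. On an active cell $\Lambda q_c\ge p_c$, so Pinsker's inequality bounds this below by $p_c(\alpha_c-\alpha_c')^2$. By Cauchy–Schwarz, the total decrease is at least
$$\Big(\sum_{c\subset D'}p_c(\alpha_c-\alpha'_c)\Big)^2\ge\beta^2.$$

To bound the cost of merging, we use one value of $r$ per bin. In the first bin, $r=\kappa$ gives $\ell_c(r)-\ell_c(r_c)\le\kappa q_c$. In any other bin, the left endpoint gives $\ell_c(r)-\ell_c(r_c)\le\kappa p_c$. Merging therefore costs at most $2\kappa$, and each step lowers $\Phi$ by at least $\beta^2/2$. ∎

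### 3.3. Main theorem: From an $AUC_{ROC}$ optimizer to the best $AUC_{PR}$

**Theorem 3.3.** *Let $0<\delta\le1/4$ and $\gamma\le\delta^2/80$. There is a reduction that makes $O(\delta^{-9}\ln(a/\delta))$ calls to a $\gamma$-accurate ROC optimizer and, with probability at least $1-\delta$, outputs a scorer $F$ that $\delta$-dominates every $s\in\mathcal S$. In that case*
$$AUC_{PR}(F)\ge\mathrm{OPT}-\delta\ln(e/\delta)$$
*holds simultaneously at every imbalance in $[1,a]$.*

**Remark 3.1.** The reduction adds one example $z$, the *anchor*, to both classes with a large weight. The optimizer is then rewarded for ranking positives above $z$ and negatives below it. This is a classification problem with threshold $s(z)$.

**Demonstration 3.4.** Take $\Lambda=a/\delta$. Call a partition *good* if $|P(A\cap D)-\tilde Q(A)|\le\delta$ for every threshold set $A$ of every $s\in\mathcal S$. This holds automatically when $m=P(D)\le\delta$.

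*Step 1: the scorer of a good partition $\delta$-dominates $\mathcal S$.* Let $\varphi$ be a test of $s\in\mathcal S$. Define $\psi=1$ outside $D$, and $\psi=Q(\varphi|c)$ on each active cell $c$. Then
$$P\psi=P(D^c)+\tilde Q\varphi\ge P\varphi-\delta,\qquad Q\psi\le Q(D^c)+Q\varphi\le1/\Lambda+Q\varphi.$$
Since $\psi$ is constant on cells, the Neyman–Pearson lemma gives a test of $F$ that does at least as well in both respects.

*Step 2: a partition that is not good can be split.* When $m>\delta$, set
$$P'=P|_D/m,\qquad Q'=\tilde Q/m,\qquad\mu=P'-Q'.\tag{5}$$
Draw $z$ from $(P'+Q')/2$, and put $P_z=(P'+[z])/2$ and $Q_z=(Q'+[z])/2$. Submit the four queries $(P',Q')$, $(Q',P')$, $(P_z,Q_z)$ and $(Q_z,P_z)$.

If the partition is not good, some $s\in\mathcal S$ has a threshold set $A$ with $|\mu(A)|>\delta$. By (2), $\mathbb E|d_s^\mu(z)|\ge\delta^2/4$. Since $|d_s^\mu|\le1$, the event $|d_s^\mu(z)|\ge\delta^2/8$ has probability at least $\delta^2/8$.

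Expanding the double integral of the antisymmetric kernel $\sigma_s-\frac12$ gives
$$4\,\mathrm{adv}(s;P_z,Q_z)=\mathrm{adv}(s;P',Q')+d_s^\mu(z).$$
On the above event, $s$ therefore has advantage at least $\delta^2/40$ on one of the four queries. The answer to that query has advantage at least $\delta^2/80$. By (1) and $P_z-Q_z=\mu/2$, one of its threshold sets $A'$ has $|\mu(A')|\ge\delta^2/80$. This set is a $\beta$-split for $\beta=\delta^3/80$.

*Step 3: the reduction.* Start from the trivial partition and run $\lceil8L/\delta^3\rceil$ rounds. In each round with $m>\delta$, submit the four queries, and make a step if some answer has a threshold set that is a $\beta$-split.

A round that starts from a partition that is not good makes a step with conditional probability at least $\delta^2/8$. By Lemma 3.2, the expected number of such rounds is at most $8L/\delta^2$. So the partition held at the start of a uniformly chosen round is good with probability at least $1-\delta$. We output its scorer.

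Here $L=O(\delta^{-6}\ln(a/\delta))$, which gives the number of calls. Domination at imbalance $a$ implies domination at smaller imbalances, so Lemma 3.1 gives the last claim. ∎

### 3.4. Minimum number of rounds at fixed imbalance

Let $R(a,\varepsilon,\gamma)$ be the least number of rounds of a reduction that achieves $AUC_{PR}(F)\ge\mathrm{OPT}-\varepsilon$ with probability at least $2/3$, for all $P,Q,\mathcal S$ and every $\gamma$-accurate ROC optimizer.

**Theorem 3.5.** *There are universal constants $c_1,c_2,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $0<\gamma\le\varepsilon^5$ and all $a\ge a_0(\varepsilon,\gamma)$,*
$$c_1\,\frac{\ln(1/\varepsilon)}{\varepsilon}\,\frac{\ln a}{\ln(1/\gamma)}\le R(a,\varepsilon,\gamma)\le c_2\,\frac{\ln(1/\varepsilon)}{\varepsilon}\,\frac{\ln a}{\ln(1/\gamma)}.$$

**Demonstration 3.6 (upper bound).** Set
$$\delta=\frac{\varepsilon}{8\ln(1/\varepsilon)},\quad\eta=\frac\delta2,\quad K=\frac{\eta^2}{1024\gamma},\quad M=\frac{16K}\eta,\quad\theta=\frac{a\eta^3}{16K}.$$
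For small $\varepsilon_0$ we have $K\ge\gamma^{-1/2}\ge e^2$, $\gamma\le\delta^2/80$ and $2\delta\ln(e/(2\delta))\le\varepsilon$.

We first build a set $B$ with $Q(B)\le1/\theta$ such that every threshold set $A$ of every $s\in\mathcal S$ satisfies
$$aQ(A)\le\eta^{-2}\ \Longrightarrow\ P(A\setminus B)\le\eta.\tag{6}$$
We maintain a weight function $w>0$ with $Qw=1$, starting from $w=1$, and take $B=\{w>\theta\}$. Markov's inequality gives $Q(B)\le1/\theta$.

*One round.* Let $P_0=P|_{B^c}$ and $\nu=KwQ|_{B^c}$. Their masses are at most $1$ and $K$. Put $\mu=P_0-\nu$. For an anchor $z$ drawn from $P$, submit the normalizations of $P_0+M[z]$ and $\nu+M[z]$.

Suppose (6) fails for a threshold set $A$ of $s$. Then $m=P_0(A)>\eta$, while $\nu(A)\le K\theta Q(A)\le\eta/16$. On $A$ we have $d_s^{P_0}\le m$, and (2) gives $\int_Ad_s^{P_0}dP_0=m^2/2$. Hence the points $z\in A$ with $d_s^{P_0}(z)\ge m/4$ have $P$-measure at least $m/4>\eta/4$. Each of them satisfies $d_s^\mu(z)\ge\eta/4-\nu(A)\ge3\eta/16$.

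Before normalization, the ROC area of a scorer $h$ on this query is
$$\iint\sigma_h\,dP_0\,d\nu+M\,d_h^\mu(z)+M\nu(B^c)+M^2/2.$$
The first term lies in $[0,K]$, and the normalizing constant is at most $4M^2$. For an anchor as above, the answer $h$ therefore satisfies
$$d_h^\mu(z)\ge d_s^\mu(z)-K/M-4M\gamma\ge\eta/16.$$
So one of $\{h>h(z)\}\setminus B$ and $\{h\ge h(z)\}\setminus B$ is a set $A'$ with $P(A')-\nu(A')\ge\eta/16$.

In each round we try many independent anchors in parallel. If none yields such a set, we stop. Otherwise we pick one such $A'$, multiply $w$ by $K$ on $A'$, and divide $w$ by the normalizer
$$Z=1+(K-1)\int_{A'}w\,dQ\le1+\nu(A')\le1+P(A').$$

*Number of rounds.* An update increases $P\ln w$ by at least
$$P(A')(\ln K-1)\ge\eta\ln(1/\gamma)/64.$$
Only weights at most $\theta$ are ever increased, so $w\le\max(1,K\theta)\le a$. There are thus at most $64\ln a/(\eta\ln(1/\gamma))$ updates. While (6) fails, each anchor succeeds with probability at least $\eta/4$. With enough anchors per round, a union bound shows that (6) holds at the stop with probability at least $9/10$.

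*Finishing inside $B$.* Apply Theorem 3.3 to $P(\cdot|B)$ and $Q(\cdot|B)$ with imbalance $a'=16K/\eta^3\ge aQ(B)$, and rank $B^c$ last. If $P(B)Q(B)=0$, take $F=1_B$ instead. The number of additional rounds is bounded independently of $a$.

Let $\varphi=1_{s>t}+\lambda1_{s=t}$ be a test of $s\in\mathcal S$ with $aQ\varphi\le1/\delta$. Apply (6) to $\{s>t\}$ if $\lambda\le\eta$, and to $\{s\ge t\}$ otherwise. In both cases $P(\varphi1_{B^c})\le\delta$. Domination inside $B$ then gives a test $\psi$ of $F$ with
$$P\psi\ge P\varphi-2\delta,\qquad Q\psi\le Q\varphi+\delta Q(B)/a'\le Q\varphi+\delta/a.$$
Lemma 3.1, applied with $2\delta$, gives the required area. The failure probability is at most $1/10+\delta\le1/3$. ∎

**Demonstration 3.7 (lower bound).** Set
$$\rho=\frac{32\varepsilon}{\ln(1/\varepsilon)},\qquad R=\Big\lfloor\frac{\ln a}{4\rho\ln(1/\gamma)}\Big\rfloor.$$
For small $\varepsilon_0$ we have $\gamma/4\le\rho\le1/4$. Consider a reduction with at most $R$ rounds and $T$ calls. Choose $\zeta>0$ with $2T\exp(-\gamma^2/(16\zeta))\le1/10$.

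*The instance.* Take $2n$ positives and $\lceil2an\rceil$ negatives, where $n$ is large and is chosen last. A block $E$ contains $n$ positives and $n$ negatives. Let $\mathcal S=\{s^*\}$, where $s^*$ is the following random scorer. It equals 1 on $E$. Each positive outside $E$ independently receives the score 2 with probability $\rho$. All other scores are 0.

As $n\to\infty$, $AUC_{PR}(s^*)$ converges in probability to a limit larger than the contribution of $E$, which is
$$\int_0^{1/2}\frac{\rho/2+t}{\rho/2+2t}\,dt=\frac14+\frac\rho8\ln\Big(1+\frac2\rho\Big)\ge\frac14+2\varepsilon.\tag{7}$$

*The optimizer.* Draw independent decoys $s_1,\dots,s_R$ in the same way as $s^*$, except that each negative outside $E$ also receives the score 2, independently with probability $\gamma/4$. For a query in round $t$, let $J=\{u:c(u)>\zeta\}$, so that $|J|\le2/\zeta$. The *ideal answer* is a scorer of largest ROC area among those that take values in $\{0,1,2\}$ and agree with $s_t$ outside $J$.

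Consider the interaction in which all answers are ideal. The queries of round $t$ are then independent of $(s^*,s_t)$. Condition on one such query and on $s^*|_J$. Let $s'$ equal $s^*$ on $J$ and $s_t$ elsewhere. The ideal answer is at least as good as $s'$.

By coupling the scores of the positives, the expected ROC areas of $s'$ and $s^*$ differ by at most $\sum_uc(u)\gamma/4=\gamma/2$. Applying (3) to both, with deviation $\gamma/4$, shows that the ideal answer is $\gamma$-accurate except with probability $2\exp(-\gamma^2/(16\zeta))$.

Our optimizer returns the ideal answer when that answer is $\gamma$-accurate, and $s^*$ otherwise. It is always valid. With probability at least $9/10$, it gives only ideal answers.

*The ensemble.* In that case, apart from at most $2T/\zeta$ examples, $F$ is constant on $E$ and depends elsewhere only on the pattern $(s_1,\dots,s_R)\in\{0,2\}^R$. As $n\to\infty$, the $P$-mass and $Q$-mass of a pattern with $j$ twos converge to
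$$\tfrac12\rho^j(1-\rho)^{R-j}\qquad\text{and}\qquad\big(1-\tfrac1{2a}\big)(\gamma/4)^j(1-\gamma/4)^{R-j}.$$
Their ratio is at most $\gamma^{-j}$, which is at most $\sqrt a$ when $j\le2\rho R$. By Chebyshev's inequality, the other patterns have limiting $P$-mass at most $1/(2\rho R)$. So, outside an event whose probability vanishes as $n\to\infty$, every test $\psi$ of $F$ satisfies
$$P\psi\le\min(\tfrac12,y)+\frac y{\sqrt a}+\frac1{\rho R},\qquad y=aQ\psi.$$

Let $y_a(x)$ be the least $y\ge0$ at which the right side is at least $x$, so that $af_F(x)\ge y_a(x)$. As $a\to\infty$ we have $R\to\infty$. Thus $y_a(x)\to x$ for $x<1/2$, and $y_a(x)\to\infty$ for $x>1/2$. By dominated convergence, $AUC_{PR}(F)\le\frac14+\frac\varepsilon2$ once $a\ge a_0(\varepsilon,\gamma)$.

Comparing with (7), the reduction fails with probability at least $4/5$ for large $n$. By averaging, it does so for some fixed choice of $s^*$ and the decoys. ∎

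### 3.5. Maximum of $AUC_{PR}$ guaranteed by reweighting

An anchor carries a constant share of the weight, however large the dataset is. We now determine what is possible without such examples.

**Theorem 3.8.**

*(i) Let $0<\delta<1$. There is a deterministic reweighting reduction that changes no label, makes $O(\delta^{-3}\ln(2a/\delta))$ calls to a $\delta$-accurate ROC optimizer, and guarantees*
$$1-AUC_{PR}(F)\le2\,(1-\mathrm{OPT})+7\delta.$$

*(ii) Let $k\in[1/2,1)$, $a\ge1$ and $\gamma>0$. For every reweighting reduction, there are a dataset, a class of two scorers with $\mathrm{OPT}\ge k$, and a $\gamma$-accurate ROC optimizer returning members of that class, such that with probability at least $0.99$*
$$AUC_{PR}(F)\le2k-1+\frac{\ln(1+a)}a.$$

**Demonstration 3.9 (part (i)).** Take $\Lambda=a/\delta$ and $\beta=\delta$. In each round, for every integer $1\le i\le1/\delta$, take the smallest tail $D'$ with $m'=P(D')\ge i\delta$, if there is one. Submit $(P|_{D'}/m',\ \tilde Q|_{D'}/m')$. These weights are at most $a/\delta^2$. Make a step if some answer has a threshold set that is a $\delta$-split. Otherwise stop and output the scorer $F$ of the partition. Lemma 3.2 bounds the number of calls.

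*Step 1: every scorer misorders about half the pairs in every tail.* Fix $s\in\mathcal S$. For a tail $U$ of the final partition, put
$$\mathrm{Err}(U)=\iint_{U\times U}(1-\sigma_s(u,z))\,P(du)\tilde Q(dz).$$
On a queried tail $D'$, the stopping rule and (1) bound the advantage of the answer by $\delta/m'$. The advantage of $s$ is then at most $2\delta/m'$, so $\mathrm{Err}(D')\ge m'^2/2-2\delta m'$.

Any tail $U$ of mass $m\ge\delta$ contains a queried tail of mass $m'>m-\delta$. Hence
$$\mathrm{Err}(U)\ge m\,(m/2-3\delta).\tag{8}$$
This also holds, trivially, when $m<\delta$.

*Step 2: decomposing the negatives along the tails.* Let $r_1>\dots>r_n$ be the positive values of $F$ on $D$. Define
$$p_j=P(F=r_j),\quad D_j=\{F\le r_j\},\quad m_j=\sum_{i\ge j}p_i,\quad Q_j=\tilde Q|_{D_j}/m_j.$$
With $g_0=\tau_0=0$, also define
$$g_j=a/r_j,\qquad b_j=(g_j-g_{j-1})m_j,\qquad\tau_j=\sum_{i\le j}b_i=\sum_{i=1}^np_i\min(g_i,g_j).$$
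On $\{F=r_j\}$ we have $aQ=g_j\tilde Q$. Therefore $aQ\ge\sum_jb_jQ_j$.

Let $G_j(x)\in[0,1]$ be the false positive rate of $s$ at recall $x$ for the pair $(P,Q_j)$. The last inequality and (8) give
$$af_s(x)\ge\sum_jb_jG_j(x),\qquad\int_0^1G_j\ge\frac{\mathrm{Err}(D_j)}{m_j}\ge\frac{m_j}2-3\delta.\tag{9}$$

*Step 3: a lower bound on the loss of $s$.* Let $\chi(y)=y/(1+y)$, which is increasing and concave. Put $S_j=\sum_{i\le j}b_iG_i(x)\le\tau_j$. Using concavity twice,
$$\chi(S_j)-\chi(S_{j-1})\ge G_j(x)\big[\chi(S_{j-1}+b_j)-\chi(S_{j-1})\big]\ge G_j(x)\big[\chi(\tau_j)-\chi(\tau_{j-1})\big].$$
We sum over $j$, integrate over $x$, apply (9) and sum by parts:
$$1-AUC_{PR}(s)\ge\int_0^1\chi(af_s(x))\,dx\ge\sum_j\big[\chi(\tau_j)-\chi(\tau_{j-1})\big]\Big(\frac{m_j}2-3\delta\Big)\ge\frac12\sum_jp_j\chi(\tau_j)-3\delta.\tag{10}$$

*Step 4: an upper bound on the loss of $F$.* The inactive cells come first in the ranking, and $af_F$ has slope at most $\delta$ over their recall interval. After that it has slope $g_j$ over an interval of length $p_j$, for $j=1,\dots,n$.

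Let $g$ be the nondecreasing function equal to 0 on the initial interval and to $g_j$ on the $j$-th interval. For $x$ in the $j$-th interval,
$$\frac{af_F(x)}x\le\delta+\frac1x\int_0^x\min(g,g_j)\le\delta+\int_0^1\min(g,g_j)=\delta+\tau_j.$$
On the initial interval, the same ratio is at most $\delta$. Since $\chi$ is 1-Lipschitz,
$$1-AUC_{PR}(F)=\int_0^1\chi\Big(\frac{af_F(x)}x\Big)dx\le\delta+\sum_jp_j\chi(\tau_j).$$
Combining this with (10) and taking the supremum over $s$ proves (i). ∎

**Demonstration 3.10 (part (ii)).** Take $n$ positives and $\lceil an\rceil$ negatives. Let $x_0=2k-1$, and let $E$ be a set of $\lfloor x_0n\rfloor$ positives. Define $s^*=2$ on $E$ and $s^*=0$ on the negatives. Give the other positives independent uniform scores $\pm1$. Let $\mathcal S=\{s^*,1_E\}$.

As $n\to\infty$, the curve $f_{s^*}$ approaches the step function $1_{(k,1]}$, the maximizer found by Mihelich et al. Hence, in probability,
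$$AUC_{PR}(s^*)\to k+\int_k^1\frac{x\,dx}{x+a}>k.$$

For $u,z\notin E$, the difference $s^*(u)-s^*(z)$ has a symmetric distribution. Thus $\mathbb E\,\sigma_{s^*}(u,z)=\sigma_{1_E}(u,z)$ for all $u,z$. On *every* fixed query, the expected ROC area of $s^*$ therefore equals the ROC area of $1_E$.

Our optimizer returns $1_E$ whenever this is $\gamma$-accurate, and $s^*$ otherwise. In the interaction where all answers are $1_E$, the queries are independent of $s^*$ and satisfy $c(u)\le2W/n$. By (3), the optimizer ever returns $s^*$ with probability at most $T\exp(-\gamma^2n/(2W))$, which tends to 0. For large $n$, we can thus fix $s^*$ so that $\mathrm{OPT}\ge k$ and all answers are $1_E$ with probability at least $0.99$.

In that case $F$ is a function of $1_E$, and its tests satisfy $P\psi\le x_0+(1-x_0)Q\psi$. At recall $x_0+(1-x_0)t$, its precision is at most $1/(1+at)$. Integrating gives $AUC_{PR}(F)\le x_0+\ln(1+a)/a$. ∎

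**Remark 3.2.** For fixed $W$ and $\gamma$, this proof still works when the number of calls is $e^{o(n)}$.

### 3.6. From an $AUC_{PR}$ optimizer to the best $AUC_{ROC}$

**Theorem 3.11.** *Let $0<\delta\le1/4$ and $\gamma\le\delta^3/96$. There is a deterministic reweighting reduction, using label swaps, that makes $O(\delta^{-14}\ln(a/\delta))$ calls to a $\gamma$-accurate PR optimizer and outputs a scorer that $\delta$-dominates every $s\in\mathcal S$. In particular, running it with $a=1$ matches the best $AUC_{ROC}$ within $2\delta$, at a cost independent of the imbalance.*

**Demonstration 3.12.** We keep the notation of Demonstration 3.4 and take $\beta=\delta^7/96^2$. While $m>\delta$, we submit the pair $(P',Q')$ from (5) and its swap $(Q',P')$. The weights are at most $a/\delta^2$. We make a step if some answer has a threshold set that is a $\beta$-split, and stop otherwise. By Lemma 3.2 and Step 1 of that demonstration, it suffices to show that a partition that is not good always leads to a step.

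Suppose then that $s\in\mathcal S$ has a threshold set $A$ with $|\mu(A)|>\delta$. Parametrize its tests by $v=(P'+Q')\varphi_v\in[0,2]$. Put $X(v)=P'\varphi_v$ and $\Delta(v)=2X(v)-v=\mu\varphi_v$. The function $\Delta$ is 1-Lipschitz and vanishes at 0 and 2. With equal class weights, integration by parts gives
$$AUC_{PR}(s;P',Q')+AUC_{PR}(s;Q',P')=\int_0^2\frac{d\big(X^2+(v-X)^2\big)}{2v}=1+\frac14\int_0^2\frac{\Delta(v)^2}{v^2}\,dv.\tag{11}$$
Since $|\Delta|$ exceeds $\delta$ somewhere, $\int\Delta^2\ge2\delta^3/3$. So (11) is at least $1+\delta^3/24$, and one of the two answers $h$ has PR area at least $\frac12+\delta^3/96$ on its query.

Let $b$ be the maximum of $|\mu(A')|$ over the threshold sets $A'$ of $h$. On that query, the precision of $h$ at recall $x$ exceeds $\frac12$ by
$$\frac{x-f_h(x)}{2(x+f_h(x))}\le\tfrac12\min(1,b/x)\le\tfrac12\sqrt{b/x}.$$
Integrating gives $\sqrt b\ge\delta^3/96$. Hence $mb\ge\beta$, and $h$ provides a $\beta$-split. ∎

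## 4. Consequences of the Theorems

### 4.1. The ensemble performs well on unseen data

The scorer of Theorem 3.3 is a small branching program, so its guarantee does not come from memorizing the dataset.

**Corollary 4.1.** *Suppose the threshold sets of the members of $\mathcal S$ and of all possible answers belong to a fixed family of VC dimension $d\ge1$. Run the reduction of Theorem 3.3 on $N^+$ independent positives and $\lceil aN^+\rceil$ independent negatives. There is a universal polynomial such that, if $N^+\ge d\cdot\mathrm{poly}(1/\delta,\ln a)$, then with probability at least $1-2\delta$ the population areas satisfy*
$$AUC_{PR}(F)\ge\mathrm{OPT}-3\delta\ln\frac e{3\delta}.$$

**Demonstration 4.2.** A threshold set of $F$ is determined by at most $L$ threshold sets of answers, at most $L$ merging tables with $H^{2H}$ possibilities each, and a subset of the final cells. Consider the family of all such sets together with the threshold sets of $\mathcal S$. By Sauer's lemma, its growth function satisfies, for $n\ge d$,
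$$\ln\Pi(n)=O\big(Ld\ln(en/d)+LH\ln H\big).$$

Let $\hat Q$ be the empirical measure of $n$ draws from $Q$. The relative deviation bounds (Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-\delta/2$, every set $A$ of the family satisfies
$$\Big|\sqrt{Q(A)}-\sqrt{\hat Q(A)}\Big|\le2\sqrt{\frac{\ln\Pi(2n)+\ln(16/\delta)}n}.$$
The same holds for $P$. Both bounds extend to tests, because $(\sqrt y-\sqrt{y'})^2$ is jointly convex.

For the stated sample size, $|\sqrt{P\varphi}-\sqrt{\hat P\varphi}|$ and $|\sqrt{aQ\varphi}-\sqrt{a\hat Q\varphi}|$ are therefore at most $\delta^2/4$. So empirical and true recalls differ by at most $\delta$. The quantities $aQ\varphi$ and $a\hat Q\varphi$ also differ by at most $\delta$ whenever one of them is at most $2/\delta$.

Empirical $\delta$-domination thus gives (4) for the population, with $3\delta$ in place of $\delta$, for all tests with $aQ\varphi\le1/\delta$. Lemma 3.1 concludes the proof. ∎

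### 4.2. $AUC_{PR}$ vs $AUC_{ROC}$ as training objectives

Suppose we know that the class contains a model with $AUC_{PR}\ge k$. Up to an arbitrarily small tolerance, and with a sufficiently accurate optimizer, our theorems give the following guarantees at all imbalances.

| Optimizer | Allowed queries | Guaranteed $AUC_{PR}$ |
|---|---|---|
| ROC | bounded reweighting, with or without label changes | $\max(0,2k-1)$, and no more |
| PR | bounded reweighting and label swaps | $k$, together with the best $AUC_{ROC}$ |
| ROC | reweighting, label swaps and anchors | $k$, together with the best $AUC_{ROC}$ |

The first two rows give a precise sense in which $AUC_{PR}$ is the more informative objective. Consider a scorer that ranks a random half of the positives first and the other half last. Its PR area is about $1/2$ under extreme imbalance, yet it looks like random guessing to every bounded reweighting of the ROC area that is chosen without knowing that half. The ROC areas of a problem and of its label swap always sum to 1. By (11), the balanced PR areas sum to more than 1 as soon as the score distributions of the two classes differ.

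The third row shows that this advantage disappears when the ROC optimizer also handles heavily weighted examples.

## 5. Conclusion

We compared $AUC_{ROC}$ and $AUC_{PR}$ as optimization problems. For black-box reductions to ensembles, a sufficiently accurate optimizer of either area can match the best value of the other to any tolerance. Going from ROC to PR costs a number of rounds logarithmic in the imbalance. If only bounded reweighting is allowed, it also costs a factor of two in the loss, and this factor is optimal over all imbalances.

These results assume an optimizer that is accurate on every query, which can be computationally demanding for some classes. We have not optimized the powers of $1/\delta$ in the numbers of calls. At a fixed finite imbalance, our bounds locate the best reweighting guarantee only to within $\ln(1+a)/a$.

## Impact Statement

This work is theoretical. Its guarantees concern aggregate ranking quality and do not address how errors are distributed among subpopulations.
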